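# An Exponential Gap between Isotropic and Anisotropic Total Variation Reconstruction from Random Projections

Claude

*Autonomous unpublished manuscript*

**Abstract.** Total variation (TV) has two standard discretizations, isotropic and anisotropic, whose values differ by a factor of at most $\sqrt2$. We prove that their computational costs in reconstruction from random projections are far apart. An arbitrary $N$-pixel image is observed through noisy Gaussian projections at a fixed sampling ratio. The fidelity term has weight $\mu$, and $\mu=\infty$ stands for an equality constraint. For isotropic TV, an iteration with two matrix-vector multiplications and one denoising step converges $q$-linearly to the exact minimizer, with a factor independent of $N$, of the image and of $\mu$. For anisotropic TV and large $\mu$, every randomized algorithm needs $\Omega(\min\{N,\mu\log(1/\varepsilon)\})$ multiplications to reach an accuracy $\varepsilon\le N^{-5}$. On the same data, one model can thus be solved with $O(\log N)$ multiplications while the other requires $\Omega(N)$.

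**Key words.** Total variation, compressive sensing, linear convergence, error bound, matrix-vector complexity, Kac–Rice formula

**AMS subject classifications.** 68U10, 65K10, 90C25, 68Q17, 60B20

## 1. Introduction

Let $\bar u\in\mathbb R^N$ be an $n\times n$ image, $N=n^2$, of which we observe $m<N$ noisy projections
$$f=A\bar u+e .$$
Following Rudin, Osher and Fatemi [22], one commonly estimates $\bar u$ by solving
$$\min_u\ \mathrm{TV}(u)+\frac\mu2\|Au-f\|^2,\qquad \mathrm{TV}(u)=\sum\nolimits_i\|D_iu\|_2, \tag{1.1}$$
where $D_iu\in\mathbb R^2$ holds the two forward differences at pixel $i$, with periodic boundary conditions. This is the isotropic model. Its anisotropic counterpart is
$$\min_u\ \sum\nolimits_i\|D_iu\|_1+\frac\mu2\|Au-f\|^2 . \tag{1.2}$$
In both models we allow $\mu=\infty$, which imposes $Au=f$. Algorithms for large images use $A$ only through multiplications by $A$ and $A^\top$. This paper asks how many multiplications are needed.

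### 1.1. The dependence on the image size and on $\mu$

Xiao and Yang [26] proposed two algorithms for (1.1), each with two multiplications per iteration. For the first, which solves a penalty approximation, they give a $q$-linear convergence result. Its factor is the spectral radius of a submatrix determined by the solution, and its size is not estimated.

Their experiments, made with a partial cosine transform, show a strong dependence on $\mu$. As $\mu$ rises from $10^2$ to $10^4$, the iteration count of their second algorithm rises from 140 to 2405, and that of TwIST [6] from 40 to 336. It is natural to ask whether such growth comes from the algorithms or from the problem.

### 1.2. Some existing results

Model (1.2) is polyhedral, so each instance satisfies an error bound [21], and splitting methods converge linearly at an instance-dependent rate. For this reason (1.2) is often regarded as the easier model. Local linear convergence of alternating direction methods is studied in [3, 12]. For isotropic TV, Gil Torres, Jacobs and Zhang [15] bound the asymptotic rate in terms of a principal angle, assuming exact recovery and a nondegenerate fixed point.

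For random matrices, the rates in [1, 20] do not depend on the dimension. They require enough measurements for the structure of the signal, and they hold down to a level set by the statistical error. Local stability of the Lasso at a fixed sampling ratio is proved in [9, 18], with constants that depend on an upper bound for $\mu$. We know of no rate for (1.1) that is uniform in $N$ and $\mu$.

Lower bounds on the number of multiplications are known for linear regression [7], rank testing [24] and linear systems [13]. They do not apply directly to (1.2), where the linear system that determines the solution is itself selected by $A$.

### 1.3. Contributions

For Gaussian projections we show that the answer depends on the discretization.

1. Model (1.1) is solved to accuracy $\varepsilon$ with $O(\log(1/\varepsilon))$ multiplications, uniformly in $N$ and in $\mu\in[1,\infty]$. The image need not be sparse, and the equality-constrained model is included.
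2. Model (1.2) requires $\Omega(\min\{N,\mu\log(1/\varepsilon)\})$ multiplications for large $\mu$ and $\varepsilon\le N^{-5}$. This holds on random instances, for every image and every algorithm.

Both proofs condition on the solution by the Kac–Rice formula. The formula was applied to statistical optimization problems in [2, 8], and, as in [2], we add dual variables to make the optimality system Gaussian. The lower bound also uses the Wishart argument of [7] and the idea, found in [24], of comparing matrices of different ranks.

### 1.4. Notation and organization

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\Pi_V$ for the orthogonal projection onto $V$, and $\kappa=1/\mu$. The matrix $D$ stacks the $D_i$, so $\|D\|^2\le8$. The following is assumed throughout.

**Assumption 1.** The numbers $\delta\in(0,1/2)$ and $\sigma>0$ are fixed, and $\delta N\le m\le(1-\delta)N$. The image $\bar u\in[0,1]^N$ is deterministic. The entries of $A$ are independent $\mathcal N(0,1/m)$ variables, and $e\sim\mathcal N(0,\sigma^2I)$ is independent of $A$.

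Positive constants $c,C$ depend only on $\delta$ and $\sigma$, and may change from line to line unless they carry a subscript. "With high probability" means with probability at least $1-Ce^{-cN}$. We put $L=3/\sqrt\delta$.

Section 2 states the results and Section 3 concludes. The proofs are in Appendices A and B.

## 2. Main results

### 2.1. A primal-dual algorithm for the isotropic model

For $z=(u;r)\in\mathbb R^{N+m}$ define the monotone operator
$$\mathcal M(z)=\big(\partial\mathrm{TV}(u)+A^\top r;\ \kappa r-Au+f\big).$$
An image $u$ solves (1.1) exactly when $0\in\mathcal M(u;r)$ for some $r$. We apply the method of Chambolle and Pock [10] to this inclusion.

**Algorithm 1.** Set $\tau=1/(2L)$, $u^0=0$ and $r^0=0$. For $k=0,1,\dots$, compute

1. $u^{k+1}=\arg\min_u\ \mathrm{TV}(u)+\frac1{2\tau}\|u-(u^k-\tau A^\top r^k)\|^2$;
2. $r^{k+1}=\big(r^k+\tau(A(2u^{k+1}-u^k)-f)\big)/(1+\tau\kappa)$.

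Its rate follows from an error bound.

**Theorem 2.1.** *For each $\mu\in[1,\infty]$, the following holds with high probability. The operator $\mathcal M$ has a unique zero $z^*=(u^*;r^*)$, we have $\|z^*\|\le C\sqrt N$, and*
$$\|z-z^*\|\le C\|\omega\|\qquad\text{whenever }\ \omega\in\mathcal M(z)\ \text{ and }\ \|\omega\|\le c\sqrt N. \tag{2.1}$$

**Theorem 2.2.** *Let $P=\begin{pmatrix}I/\tau&-A^\top\\-A&I/\tau\end{pmatrix}$. For each $\mu\in[1,\infty]$, with high probability $LI\preceq P\preceq3LI$ and Algorithm 1 satisfies*
$$\|z^{k+1}-z^*\|_P\le(1-c)\,\|z^k-z^*\|_P\qquad\text{for all }k\ge0.$$
*In particular, for every $\varepsilon\le1/2$ it reaches $\|u^k-u^*\|\le\varepsilon\sqrt N$ with $C\log(1/\varepsilon)$ multiplications.*

Step 1 is a denoising problem, in which $A$ plays no further part. Its cost is not used in our results, but it is modest. A barrier method [19] needs $O(\sqrt N)$ Newton steps, up to a logarithm, and nested dissection [14] performs each in $O(N^{3/2})$ operations. This is comparable to one multiplication by the dense matrix $A$.

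### 2.2. A lower bound for the anisotropic model

We now consider arbitrary randomized algorithms. An algorithm receives $f$ and may also know $\bar u$, $\sigma$ and $\mu$. It accesses $A$ only by multiplying adaptively chosen vectors by $A$ or $A^\top$. All other computation is free.

**Theorem 2.3.** *Let $N\ge C$, $\mu\in[C,\infty]$ and $0<\varepsilon\le N^{-5}$. Almost surely (1.2) has a unique solution $u^*$. If an algorithm returns $\hat u$ with $\|\hat u-u^*\|\le\varepsilon\sqrt N$ with probability at least $1/2$, using at most $k$ multiplications, then*
$$k\ge c\min\{N,\ \mu\log(1/\varepsilon)\}.$$

Take $\varepsilon=N^{-5}$ and $\mu\ge N$, for example the equality constraint. Then $O(\log N)$ multiplications suffice for (1.1), while (1.2) needs $\Omega(N)$. The latter is the largest possible order, because $m$ multiplications reveal all of $A$.

### 2.3. Why the two models differ

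The following description is informal. The reconstruction behaves like the output of a TV denoiser. The Jacobian $J$ of this denoiser has eigenvalues in $[0,1]$, and its trace is close to $m$ when $\mu$ is large.

For a polyhedral regularizer, $J$ is a projection. The solution is then determined by a nearly square Gaussian system, which is hard to distinguish from a singular one.

For isotropic TV, the curvature of the Euclidean norm keeps a fixed fraction of the eigenvalues away from both $0$ and $1$. Substantially fewer than $m$ eigenvalues are then close to $1$, and substantially more than $m$ are away from $0$. The two corresponding Gaussian submatrices are rectangular, and hence well conditioned. The underlying inequality $\operatorname{tr}J^2<m$ is the stability condition familiar from approximate message passing; see [5] for nonseparable denoisers.

## 3. Concluding remarks

For Gaussian projections, growth of the number of multiplications with $\mu$ can be avoided in the isotropic model and cannot be avoided in the anisotropic one. The proof of Theorem 2.3 also applies to the regularizer $\|u\|_1$, with sign patterns of $u$ in place of those of $Du$. It therefore covers basis pursuit and the Lasso.

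The results have limits. The constants in Theorem 2.2 are far from practical values and deteriorate as $\sigma\to0$. The lower bound concerns high accuracy only. We prove nothing about partial cosine transforms, or about the algorithms of [26], which avoid a full denoising step.

## Appendix A. Proof of Theorems 2.1 and 2.2

We may assume that $N$ is large. We use three known facts. In the first two, $G$ is a $p\times q$ standard Gaussian matrix.

- If $p\ge q$, the singular values of $G$ lie within $\sqrt q+t$ of $\sqrt p$ with probability at least $1-2e^{-t^2/2}$ [11].
- If a set $S$ of unit vectors has Gaussian width $w$, then $\inf_{x\in S}\|Gx\|\ge\sqrt{p-1}-w-t$ with probability at least $1-e^{-t^2/2}$ [16].
- If $U\ge0$ is integrable on $\mathbb R^\ell$, the set of centers of balls on which the average of $U$ exceeds $\lambda$ has volume at most $C\ell\lambda^{-1}\int U$ [23].

By the first fact and Gaussian concentration, with high probability
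$$\|A\|\le L,\qquad \|A^\top r\|\ge c\|r\|\ \text{ for all } r,\qquad\|e\|\le2\sigma\sqrt m. \tag{A.1}$$

### A.1. Three lemmas

The first lemma is a form of the Kac–Rice formula [4].

**Lemma A.1.** *Let the random vector $\zeta$ have density $\varphi$. Let $M_\zeta(z)=M_0(z)+\mathcal L(z)\zeta\in\mathbb R^\ell$ for $z$ in an open subset of $\mathbb R^\ell$, where $M_0$ and $\mathcal L$ are $C^1$ and each $\mathcal L(z)$ is onto. On the pairs $(z,\zeta)$ with $M_\zeta(z)=\omega$ define*
$$d\mathfrak m_\omega=\det(\mathcal L\mathcal L^\top)^{-1/2}\varphi(\zeta)\,d\zeta\,dz,$$
*where $d\zeta$ is Lebesgue measure on the affine fiber over $z$. Then, for Borel $\psi\ge0$,*
$$\mathbb E\sum_z\psi(z,\zeta)=\int\psi\,|\det\nabla M_\zeta(z)|\,d\mathfrak m_\omega .$$
*The sum is over the solutions of $M_\zeta(z)=\omega$ with nonsingular Jacobian.*

*Proof.* Partition the domain into pieces on each of which a fixed $\ell\times\ell$ block $\mathcal L'$ of $\mathcal L$ is invertible, and split $\zeta=(\zeta';\zeta'')$ accordingly. For fixed $\zeta''$, the equation defines $\zeta'$ as a $C^1$ function of $z$ with Jacobian $|\det\nabla M_\zeta|/|\det\mathcal L'|$. Apply the area formula and integrate over $\zeta''$, using $d\zeta''/|\det\mathcal L'|=\det(\mathcal L\mathcal L^\top)^{-1/2}d\zeta$. ∎

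Under $\mathfrak m_\omega$, the marginal density of $z$ is the density of $M_\zeta(z)$ at $\omega$. Given $z$, the vector $\zeta$ has its conditional law given $M_\zeta(z)=\omega$.

**Lemma A.2.** *Let $\Delta$ be a nonnegative combination of squared minors, possibly including the empty one, of a matrix with fewer than $m$ rows and i.i.d. centered Gaussian entries. Then $\mathbb E[\Delta\mathbf 1_{\mathcal E}]\le m\,\mathbb P(\mathcal E)^{1/2}\,\mathbb E\Delta$ for every event $\mathcal E$.*

*Proof.* Up to scale, a squared minor of order $j$ is distributed as a product of independent variables $\chi^2_1,\dots,\chi_j^2$. Its second moment is $(j+1)(j+2)/2\le m^2$ times its squared mean. Apply Cauchy–Schwarz to each term. ∎

The third lemma is a dimension-free version, for monotone maps, of the bound on difference quotients by maximal functions [17].

**Lemma A.3.** *Let $S:\mathbb R^\ell\to\mathbb R^\ell$ be $C^1$ and monotone, and let $0<\theta\le1\le\Lambda$. Suppose that $\|\nabla S\|\le\Lambda+U$ on $B(0,T_0)$, where $U\ge0$ has average at most $e^{-2\theta\ell}/\ell$ on $B(0,T)$ for every $T\le T_0$. Then*
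$$\|S(\omega)-S(0)\|\le12\Lambda\theta^{-2}\|\omega\|\qquad\text{for }\|\omega\|\le\theta T_0/3.$$

*Proof.* Put $T=\|\omega\|/\theta$, let $\xi$ be uniform on $B(0,T)$, and set $\bar S(x)=\mathbb ES(x+\xi)$. If $\|x\|\le2\theta T$, then $B(x,T)\subset B(0,(1+2\theta)T)$, so $\mathbb EU(x+\xi)\le1/\ell$. Hence $\bar S$ is $2\Lambda$-Lipschitz on $B(0,2\theta T)$. For the same $x$, the divergence theorem gives
$$\mathbb E\langle S(x+\xi),\xi\rangle=\mathbb E\Big[\tfrac12(T^2-\|\xi\|^2)\operatorname{div}S(x+\xi)\Big]\le\frac{\ell\Lambda T^2}{\ell+2}+\frac{T^2}2\le2\Lambda T^2 .$$

Now let $\|x\|\le\theta T$ and $\|v\|=\theta T$. Averaging the inequality $\langle S(x+v+\xi)-S(x),v+\xi\rangle\ge0$ gives $\langle S(x)-\bar S(x+v),v\rangle\le2\Lambda T^2$. Thus $\langle S(x)-\bar S(0),v\rangle\le6\Lambda T^2$. Maximizing over $v$ yields $\|S(x)-\bar S(0)\|\le6\Lambda T/\theta$. Apply this with $x=0$ and $x=\omega$. ∎

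### A.2. Smoothing and a priori bounds

For $0<\nu\le1/N$ let
$$R(u)=\sum\nolimits_i(\nu^2+\|D_iu\|^2)^{1/2}+\tfrac\nu2\|u\|^2 .$$
Until we let $\nu\to0$, the symbol $\kappa$ denotes $1/\mu+\nu\in(0,2]$. No constant will depend on $\nu$. With $\zeta=(A,e)$ and $h=u-\bar u$, put
$$M(z)=\big(\nabla R(u)+A^\top r;\ \kappa r-Ah+e\big),\qquad K=\nabla M=\begin{pmatrix}H&A^\top\\-A&\kappa I\end{pmatrix},\qquad H=\nabla^2R(u).$$
The map $M$ is strongly monotone on $\mathbb R^\ell$, $\ell=N+m$, so it has a monotone $C^1$ inverse $S$. Lemma A.1 applies on the set $r\ne0$.

**Lemma A.4.** *There are constants $c_1,C_1$ and an event $\mathcal G$ of high probability on which (A.1) holds and $S$ maps $B(0,c_1\sqrt N)$ into*
$$Z=\{(u;r):\ \|u\|\le C_1\sqrt N,\ \ c_1\sqrt N\le\|r\|\le C_1\sqrt N\}.$$

*Proof.* Cut each row of the image into segments with lengths in $[l,2l]$, and let $\Pi$ average over segments. Then $\|u-\Pi u\|_1\le2l\,\mathrm{TV}(u)$. Truncating the entries of a standard Gaussian vector $g$ at level $t$ gives
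$$\langle g,u\rangle\le2lt\,\mathrm{TV}(u)+\big(\|\Pi g\|+\|g\mathbf 1_{|g|>t}\|\big)\|u\| .$$
Choosing $l$ and $t$ large, we obtain for each $\eta>0$ a number $C_\eta$ with
$$\mathbb E\sup_{\|u\|\le1}\{\langle g,u\rangle-C_\eta\mathrm{TV}(u)\}\le\eta\sqrt N. \tag{A.2}$$
For $\eta=\sqrt\delta/8$, the unit vectors with $\mathrm{TV}(u)\le\eta\sqrt N/C_\eta$ therefore have width at most $\sqrt m/4$. So, with high probability,
$$\|u\|\le2\|Au\|+C\,\mathrm{TV}(u)/\sqrt N\qquad\text{for all }u. \tag{A.3}$$

Let $(u;r)=S(\omega)$, where $\omega=(b;w)$ and $\|\omega\|\le c\sqrt N$. Then $A^\top r=b-\nabla R(u)$ and $Au-f=\kappa r-w$. By (A.1), $\|r\|+\|Au\|\le C(\sqrt N+\nu\|u\|)$. Also,
$$\mathrm{TV}(u)-\nu N+\nu\|u\|^2\le\langle\nabla R(u),u\rangle=\langle b,u\rangle-\langle r,Au\rangle. \tag{A.4}$$
Hence $\mathrm{TV}(u)\le CN+\|b\|\|u\|$. For small $c$, (A.3) now gives $\|u\|,\|r\|\le C_1\sqrt N$.

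It remains to bound $\|r\|$ from below. Given $e$, the vector $A^\top e$ is $\|e\|/\sqrt m$ times a standard Gaussian vector. The supremum in (A.2) is $1$-Lipschitz in $g$. Thus, for fixed $\eta$ and with high probability, $\langle e,f\rangle\ge\sigma^2m/2$ and
$$\langle e,Au\rangle\le2\sigma\big(C_\eta\mathrm{TV}(u)+2\eta\sqrt N\|u\|\big)\qquad\text{for all }u.$$
Take $\eta$ small in terms of $C_1$, $\delta$ and $\sigma$. Writing $\langle e,f\rangle=\langle e,Au\rangle-\langle e,Au-f\rangle$, we find
$$\mathrm{TV}(u)+\sqrt N\|Au-f\|\ge cN\qquad\text{whenever }\|u\|\le C_1\sqrt N .$$
At $S(\omega)$, the left side is at most $1+C\sqrt N(\|r\|+\|\omega\|)$ by (A.4). The claim follows for small $c_1$. ∎

### A.3. The Jacobian at the solution

If $K+K^\top\succeq0$ and $t>0$, then $(K+tI)^\top(K+tI)\succeq K^\top K+t^2I$. With $K_+=K+I/N$, this gives
$$\|K_+^{-1}\|\le N,\qquad\det K\le\det K_+,\qquad\|K^{-1}\|\det K\le N\det K_+ . \tag{A.5}$$
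In particular, a rank-one change of $A$ of bounded norm changes $\det K_+$ by a factor of at most $CN^2$.

**Proposition A.5.** *There are constants $\Lambda\ge1$ and $c_2>0$, depending only on $\delta$ and $\sigma$, such that*
$$\int\mathbf 1\{z\in Z,\ \|A\|\le3L,\ \|K^{-1}\|>\Lambda\}\,\det K_+\,d\mathfrak m_0\le Ce^{-c_2N}.$$

*Proof.* For $z\in Z$ put
$$p=\nabla R(u),\quad\rho=\|r\|,\quad s=(\|h\|^2+m\sigma^2)^{1/2},\quad\alpha=\rho/s,\quad y=h+p/\alpha .$$
On $Z$, the numbers $\rho/\sqrt N$, $s/\sqrt N$ and $\alpha$ lie in $[c,C]$, and $\|h\|,\|p\|\le C\sqrt N$.

*Step 1: the conditional law.* Condition first on $A^\top r=-p$ and then on $Ah-e=\kappa r$. We obtain
$$A=(r/\rho)\,a^\top+Y,\qquad a=-p/\rho .$$
Here $Y$ maps into $r^\perp$. In an orthonormal basis of that space it has $m-1$ independent rows with law $\mathcal N(0,\Sigma/m)$, where $\Sigma=I-hh^\top/s^2$ and $cI\preceq\Sigma\preceq I$. The density of $M(z)$ at $0$ is
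$$\varpi=\Big(\frac m{2\pi\rho^2}\Big)^{N/2}\Big(\frac m{2\pi s^2}\Big)^{(m-1)/2}\frac1{\sqrt{2\pi}\,\sigma}\exp\Big(-\frac{m\|p\|^2}{2\rho^2}-\frac{x^2}{2\sigma^2}\Big),\qquad x=\kappa\rho+\frac{\langle p,h\rangle}\rho .$$
Since $x^2/(2\sigma^2)\ge mx/s-m^2\sigma^2/(2s^2)$, the exponent is at most
$$-\frac{m\|y\|^2}{2s^2}+\frac m2-m\kappa\alpha. \tag{A.6}$$

*Step 2: the determinant.* Put $H_+=H+I/N$ and $\kappa_+=\kappa+1/N$. When $\|A\|\le3L$, replacing $A$ by $Y$ gives
$$\det K_+\le CN^2\Delta,\qquad\Delta=\kappa_+^m\det H_+\,\det(I+YH_+^{-1}Y^\top/\kappa_+).$$
Diagonalize $\Sigma^{1/2}H_+^{-1}\Sigma^{1/2}$ and expand by the Cauchy–Binet formula. This shows that $\Delta$ has the form in Lemma A.2. With $\mathrm e_j$ the elementary symmetric functions of the eigenvalues, it also gives
$$\mathbb E\Delta\le\det H_+\sum_{j=0}^m\frac{m!\,\kappa_+^{m-j}}{(m-j)!\,m^j}\,\mathrm e_j(H_+^{-1})=\frac{m!\,e^{m\kappa_+\alpha}}{(m\alpha)^m}\det(H_++\alpha I)\ \mathsf p .$$
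Here $\mathsf p=\mathbb P(X+X'=m)$. The variable $X$ is a sum of independent Bernoulli variables whose means are the eigenvalues of $\alpha(\alpha I+H_+)^{-1}$, and $X'$ is an independent Poisson variable of mean $m\kappa_+\alpha$.

Combining this with (A.6) and Stirling's formula yields
$$\varpi\,\mathbb E\Delta\le N^C\,W\,\mathsf p\,\Big(\frac m{2\pi\rho^2}\Big)^{(m-1)/2}e^{-m/2},\qquad W=\Big(\frac m{2\pi s^2}\Big)^{N/2}e^{-m\|y\|^2/(2s^2)}\det(I+H/\alpha).$$
The factor following $\mathsf p$ has integral at most $\sqrt2$ over the sphere $\|r\|=\rho$. After integration over this sphere, $\varpi\,\mathbb E\Delta\,dz$ is therefore bounded by $N^CW\mathsf p\,du\,d\rho$.

Split the range of $(\alpha,s)$ into $O(N^2)$ cells on which each variable changes by a factor of at most $1+1/N$. Replacing $(\alpha,s)$ by a fixed point $(\alpha_0,s_0)$ of its cell changes $W$ by a bounded factor. After this replacement, $W\,du$ is exactly the law of the image $u$ defined by
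$$u-\bar u+\nabla R(u)/\alpha_0=y,\qquad y\sim\mathcal N\big(0,(s_0^2/m)I\big). \tag{A.7}$$
Thus $W\,du\,d\rho$ has total mass at most $N^C$ on $Z$. It suffices to gain a factor $e^{-cN}$ on each of three regions.

*Step 3: curvature.* On $Z$ the entries of $\nabla R(u)$ are bounded. Hence (A.7) gives $\|u-y\|_\infty\le C_2$. Put $Q=30(C_2+1)$, and let $\mathbf e_i$ be the coordinate vector of pixel $i$. Call $i$ *good* if $\|D_ju-(Q,0)\|\le Q/10$ for the three indices $j$ with $D_j\mathbf e_i\ne0$.

A pixel is good if, on the surrounding $3\times3$ block, $y$ is within $1$ of the horizontal ramp of slope $Q$ that vanishes at that pixel. These events have probability at least $c$ and are independent for disjoint blocks. So the region where $u$ has fewer than $cN$ good pixels contributes at most $N^Ce^{-cN}$. We discard it.

At a good pixel $\|H\mathbf e_i\|\le C$. Also $H_{ii}\ge c$, because one of the three vectors $D_j\mathbf e_i$ is $(0,1)$, which is nearly perpendicular to $D_ju$. The spectral measure of $H$ at $\mathbf e_i$ thus has first moment at least $c$ and second moment at most $C$. It therefore gives mass at least $c'$ to a fixed interval $[c',C']$. Summing over good pixels, we find a constant $\chi>0$ such that
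$$\operatorname{tr}J(I-J)\ge\chi N,\qquad J=\alpha(\alpha I+H)^{-1}. \tag{A.8}$$
The good pixels also give $\mathrm{TV}(u)\ge cN$.

*Step 4: the trace.* The mean of $X+X'$ is $\operatorname{tr}J+m\kappa\alpha+O(1)$. By Bernstein's inequality, $\mathsf p\le Ce^{-cN}$ unless
$$|\operatorname{tr}J+m\kappa\alpha-m|\le\chi N/4. \tag{A.9}$$
So we may also assume (A.9).

*Step 5: invertibility.* For the remaining $z$ we show that $\|A\|\le3L$ implies $\|K^{-1}\|\le\Lambda$, outside an event for $Y$ of probability $Ce^{-cN}$. Lemma A.2 then completes the proof.

By (A.8) and (A.9), $\operatorname{tr}J^2\le m-3\chi N/4$. Hence the eigenvectors of $H$ with eigenvalues below a small constant span a space $V_1$ of dimension at most $m-\chi N/2$. With high probability $\|Av\|\ge\|Yv\|\ge c\|v\|$ on $V_1$. Splitting a vector along $V_1$ and $V_1^\perp$ gives
$$\|v\|^2\le C(v^\top Hv+\|Av\|^2)\qquad\text{for all }v. \tag{A.10}$$

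If $m\kappa\alpha\ge\chi N/4$, then $\kappa\ge c$. Otherwise we claim that
$$\text{every }q\in\mathbb R^m\text{ equals }Av\text{ for some }v\text{ with }\|v\|^2+v^\top Hv\le C\|q\|^2. \tag{A.11}$$
Indeed, in this case $\operatorname{tr}(2J-J^2)\ge m+\chi N/2$. So at least $m+\chi N/4$ eigenvalues of $J$ are at least $\chi/8$. Intersect the span of their eigenvectors with $a^\perp$ to obtain a space $V_2$. On $V_2$ we have $A=Y$ and $v^\top Hv\le C\|v\|^2$. With high probability, $Y:V_2\to r^\perp$ has a right inverse of norm at most $C$.

The direction of $r$ is reached by $u$ itself. We have $|\langle a,u\rangle|\ge(\mathrm{TV}(u)-\nu N)/\rho\ge c\sqrt N$ and $u^\top Hu\le\nu N+\nu\|u\|^2\le CN$. Choose $\lambda$ so that $q-\lambda Au\perp r$. Then $|\lambda|\le C\|q\|/\sqrt N$, and adding a vector of $V_2$ to $\lambda u$ proves (A.11).

Finally, let $K(x;q)=\omega=(b;w)$ and $\Gamma=\|\omega\|\,\|(x;q)\|$. Then $x^\top Hx+\kappa\|q\|^2\le\Gamma$. If $\kappa\ge c$, this gives $\|q\|^2\le C\Gamma$. Otherwise take $v$ from (A.11), so that
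$$\|q\|^2=\langle b-Hx,v\rangle\le C(\|b\|+\sqrt\Gamma)\|q\| .$$
In both cases, (A.10) and $Ax=\kappa q-w$ yield $\|(x;q)\|^2\le C(\|\omega\|^2+\Gamma)$. Hence $\|K^{-1}\|\le\Lambda$. ∎

### A.4. From the Jacobian to the error bound

*Proof of Theorem 2.1.* Put $\theta=\min\{1,c_2/24\}$ and $\Lambda_1=24\Lambda/\theta^2$. Let $\gamma>0$ be sufficiently small in terms of the constants fixed so far.

*Step 1: translation of the data.* For $z\in Z$ and $\omega=(b;w)$, define $\zeta'=(A',e')$ by
$$A'=A+\frac{rb^\top}{\|r\|^2},\qquad e'=e+w+\frac{\langle b,h\rangle}{\|r\|^2}\,r. \tag{A.12}$$
Then $M_{\zeta'}(z)=M_\zeta(z)+\omega$. Thus (A.12) translates the fiber of $\mathfrak m_0$ over $z$ onto that of $\mathfrak m_\omega$.

Suppose $\|\omega\|\le2\gamma\sqrt N$. The translation changes $K$ by a matrix $E$ of rank at most two, with $\|E\|\le2\gamma/c_1\le1/(2\Lambda_1)$. If $\|A\|\le2L$ and $\|e\|\le3\sigma\sqrt m$, translation by $\pm\omega$ changes the Gaussian density of $\zeta$ by a factor of at most $e^{C_3\gamma N}$, where $C_3$ does not depend on $\gamma$.

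Define
$$U(\omega)=\|\nabla S(\omega)\|\ \mathbf 1\{S(\omega)\in Z,\ \|A\|\le2L,\ \|e\|\le3\sigma\sqrt m,\ \|\nabla S(\omega)\|>2\Lambda\}.$$
Write $\mathbb EU(\omega)$ as an integral against $\mathfrak m_\omega$ by Lemma A.1, apply (A.5), and translate back to $\mathfrak m_0$. The translated pairs satisfy $\|A\|\le3L$ and $\|K^{-1}\|>\Lambda$. Proposition A.5 gives
$$\mathbb EU(\omega)\le N^Ce^{(C_3\gamma-c_2)N}\qquad\text{for }\|\omega\|\le2\gamma\sqrt N. \tag{A.13}$$

*Step 2: a regular center.* Let $\Omega=B(0,\gamma\sqrt N)$ and $T_0=\theta\gamma\sqrt N$. Call $\omega\in\Omega$ *irregular* for given data if the average of $U$ on some ball $B(\omega,T)$ with $T\le T_0$ exceeds $e^{-2\theta\ell}/\ell$.

Apply the maximal inequality to the restriction of $U$ to $(1+\theta)\Omega$, and take expectations. By (A.13) and Fubini's theorem, there is a deterministic $\omega_0\in\Omega$ with
$$\mathbb P(\omega_0\text{ is irregular})\le N^Ce^{(6\theta+C_3\gamma-c_2)N}.$$

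Let $z_0=S(0)$. By Proposition A.5, the event $\mathcal G'=\mathcal G\cap\{\|\nabla S(0)\|\le\Lambda\}$ has high probability. On this event define $\zeta'$ by (A.12) with $z=z_0$ and $\omega=\omega_0$. Since $K^{-1}E$ has rank at most two and norm at most $1/2$, we have $\det K\le4\det(K+E)$. Applying Lemma A.1 at $0$ and at $\omega_0$ gives
$$\mathbb P(\mathcal G',\ \omega_0\text{ is irregular for }\zeta')\le4e^{C_3\gamma N}\,\mathbb P(\omega_0\text{ is irregular})\le N^Ce^{-c_2N/2}.$$
From now on, assume that $\mathcal G'$ holds and that $\omega_0$ is not irregular for $\zeta'$.

*Step 3: the bound for $S$.* Let $S'$ and $U'$ denote $S$ and $U$ for the data $\zeta'$. We have
$$M_{\zeta'}(z)=M_\zeta(z)+\omega_0+E(z-z_0). \tag{A.14}$$
Let $\|\omega\|\le T_0$ and $z=S'(\omega_0+\omega)$. Then $z=S(\omega-E(z-z_0))$. If $\|z-z_0\|\le4C_1\sqrt N$, the argument of $S$ has norm at most $c_1\sqrt N$. In that case $z\in Z$, and so $\|z-z_0\|\le3C_1\sqrt N$. By continuity from $\omega=0$, $S'$ maps all of $B(\omega_0,T_0)$ into $Z$.

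Hence $\|\nabla S'\|\le2\Lambda+U'$ on this ball, and Lemma A.3 gives
$$\|S'(\omega_0+\omega)-z_0\|\le\Lambda_1\|\omega\|\qquad\text{for }\|\omega\|\le T_1:=\theta T_0/3.$$

Now let $z=S(\omega)$ with $\|\omega\|\le T_1/3$, and put $\tilde\omega=\omega+E(z-z_0)$. By (A.14), $z=S'(\omega_0+\tilde\omega)$. If $\|\tilde\omega\|\le T_1$, then $\|z-z_0\|\le\Lambda_1\|\omega\|+\frac12\|z-z_0\|$. This implies $\|z-z_0\|\le2\Lambda_1\|\omega\|$ and $\|\tilde\omega\|\le2T_1/3$. By continuity again,
$$\|S(\omega)-S(0)\|\le2\Lambda_1\|\omega\|\qquad\text{for all }\|\omega\|\le T_1/3. \tag{A.15}$$

*Step 4: removal of the smoothing.* The probability bounds are uniform in $\nu$. So, with high probability, (A.1), (A.15) and $S(0)\in Z$ hold for infinitely many terms of a fixed sequence $\nu\to0$. Along a subsequence, $S(0)$ converges to some $z^*\in Z$.

Let $\omega\in\mathcal M(u;r)$ with $\|\omega\|<T_1/3$, and let $p\in\partial\mathrm{TV}(u)$ be the corresponding subgradient. Define $u_\nu$ by $u_\nu+\nabla R(u_\nu)=u+p$. Since $R\to\mathrm{TV}$ locally uniformly, $u_\nu\to u$ and $\nabla R(u_\nu)\to p$. Hence $M(u_\nu;r)\to\omega$, and (A.15) gives (2.1) in the limit.

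Almost surely $A$ is onto and does not annihilate constant images, so $\mathcal M$ has a zero. By (2.1), every zero equals $z^*$. ∎

*Proof of Theorem 2.2.* The bounds on $P$ follow from $\|A\|\le L$. The two steps of Algorithm 1 say that $P(z^k-z^{k+1})\in\mathcal M(z^{k+1})$. Monotonicity gives
$$\|z^{k+1}-z^*\|_P^2+\|z^k-z^{k+1}\|_P^2\le\|z^k-z^*\|_P^2. \tag{A.16}$$
In particular, $\|z^k-z^*\|\le C\sqrt N$ for all $k$.

We claim that $\|z^{k+1}-z^*\|_P\le C\|z^k-z^{k+1}\|_P$. If $\|P(z^k-z^{k+1})\|\le c\sqrt N$, this follows from (2.1). Otherwise it follows from the preceding bound on the iterates. Substitution in (A.16) proves the theorem. ∎

## Appendix B. Proof of Theorem 2.3

We first bound the success probability for a Gaussian linear system. We then hide such a system inside (1.2).

**Lemma B.1.** *Let $B$ be a $p\times q$ matrix with i.i.d. centered Gaussian entries, where $q=p-d$ and $d\ge1$. Let $\xi\sim\mathcal N(0,I_q)$ be independent of $B$. An algorithm receives $B\xi$, makes $k$ multiplications by $B$ or $B^\top$, and returns $\hat\xi$. If $k+1+2d\le p/2$, then*
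$$\mathbb P(\|\hat\xi-\xi\|\le\eta)\le\exp\big(4(k+1)d^2/p\big)\,\eta^{d/2}.$$

*Proof.* We may take unit variances and replace $B$ by $OB$, where $O$ is an independent uniformly random orthogonal matrix. Let $X$ be an independent $p\times k$ standard Gaussian matrix, and put $Y=[B,X]$ and $W=Y^\top Y$.

Generate $O$ gradually, keeping its restriction to a growing subspace $V$.

- To supply $OBx$, including the input $OB\xi$, add $Bx$ to $V$. Map the new orthogonal direction, if there is one, to a uniformly random unit vector orthogonal to the old space $OV$.
- To supply $B^\top O^\top y$ with $y\notin OV$, add an unused column of $X$ to $V$. Map the new orthogonal direction to the normalized component of $y$ orthogonal to the old space $OV$. If $y\in OV$, no extension is needed.

In the second case the new direction is uniform on the unit sphere of the old $V^\perp$. Both rules therefore give the correct conditional law of $O$.

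The space $V$ is spanned by at most $k+1$ vectors $Yv_i$. Their inner products, and their images under $B^\top$, are determined by the $v_i$ and $Wv_i$. So the success event is determined by $\xi$, auxiliary randomness, and $k+1$ adaptive multiplications by $W$. We may take the $v_i$ orthonormal.

We now use the adaptive Bartlett decomposition, as in [7]. Given the past, the component of $Yv_i$ orthogonal to $Yv_1,\dots,Yv_{i-1}$ has squared length $\chi^2_{p-i+1}$. Applying $Y^\top$ to its direction gives an independent standard Gaussian vector on $\{v_1,\dots,v_i\}^\perp$. Together with the past, these data determine $Wv_i$. The number of rows of $Y$ thus enters only through the $\chi^2$ variables.

Let $\mathbb P'$ describe the same procedure when $Y$ has $p-2d$ rows, so that $O$ is a partial isometry into $\mathbb R^p$. Put $x_i=(p-i+1)/2$. The likelihood ratio of the two sequences of answers has second moment
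$$\prod_{i=1}^{k+1}\frac{\Gamma(x_i+d)\,\Gamma(x_i-d)}{\Gamma(x_i)^2}\le\exp\big(8(k+1)d^2/p\big)$$
under $\mathbb P'$. Here we used $(\log\Gamma)''(x)\le2/x$ for $x\ge1$, and $x_i-d\ge p/4$.

Under $\mathbb P'$ the kernel of $B$ has dimension $d$, and the output depends on $\xi$ only through $B\xi$. Given $B$, the component of $\xi$ in the kernel is a standard Gaussian vector independent of the output. Hence $\mathbb P'(\|\hat\xi-\xi\|\le\eta)\le\eta^d$. Cauchy–Schwarz completes the proof. ∎

*Proof of Theorem 2.3.* Here $\kappa=1/\mu$ again. By fixing its random bits, we may assume that the algorithm is deterministic and succeeds with probability at least $1/2$.

*Step 1: the optimal cone.* The sign pattern of $Du$ partitions $\mathbb R^N$ into finitely many relatively open convex cones $F$. Let $T$ be the span of $F$, $j=\dim T$, and $A_T=A|_T$. On $F$ the subdifferential of $\|Du\|_1$ is a fixed set $\partial_F$, and $\|Du\|_1=\langle g_F,u\rangle$ for some $g_F\in T$. If $j\ge2$, then $g_F\ne0$.

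A point $u\in F$ solves (1.2) exactly when some $r$ satisfies $-A^\top r\in\partial_F$ and
$$g_F+A_T^\top r=0,\qquad\kappa r-A(u-\bar u)+e=0. \tag{B.1}$$
Almost surely $g_F$ lies outside the range of $A_T^\top$ for every cone with $j>m$, and $A_T$ is injective for every cone with $j\le m$. All solutions have the same value of $Au$, so each cone contains at most one solution. The solution set is convex, and hence it is a single point for every $f$. From now on $F$, $T$ and $j$ refer to the cone of $u^*$.

*Step 2: its dimension.* If $\kappa=0$, then $j=m$ almost surely, since $f$ has a density given $A$.

If $\kappa>0$, the map $f\mapsto Au^*$ is a proximal map. On the set of $f$ with a given optimal cone, it equals $\Pi_{A(T)}f$ plus a constant. Its divergence is therefore $j$ almost everywhere, as in [25]. For $A$ satisfying (A.1) we have $\|r\|\le C\sqrt N$, and Gaussian integration by parts gives
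$$\sigma^2\,\mathbb E[m-j\mid A]=\mathbb E[\langle e,f-Au^*\rangle\mid A]\le C\kappa N .$$
Put $d=\lceil C_4\kappa N\rceil+8$ with $C_4$ large. In both cases, Markov's inequality yields
$$\mathbb P(j\ge m-d+2)\ge0.9. \tag{B.2}$$

*Step 3: a hidden perturbation.* Replacing the values of an image in $F$ by their ranks gives a vector $a_F\in F$ with integer entries in $[0,N]$. Fix one such vector for each cone. Let $g\sim\mathcal N(0,I_N)$ be independent of the data, and put
$$v=t\,a_F+s\,\Pi_Tg,\qquad f'=f+Av,\qquad t=c_4N^{-2},\qquad s=\frac t{5\sqrt N}.$$
If $\|g\|\le2\sqrt N$, then $\|s\Pi_Tg\|_\infty<t/2$, so $v\in F$ and $u^*+v\in F$. Thus $u^*+v$ is the solution for the data $f'$, with the same multiplier $r$.

Fix $A$ and such a $g$. The map $f\mapsto f'$ translates the set of data with a given optimal cone into itself. It is therefore injective and preserves Lebesgue measure. Under (A.1) it moves $f$ by at most $CtN^{3/2}$. For small $c_4$, the Gaussian density at $f$ is then at most $1.1$ times the density at $f'$. So the algorithm fails on $(A,f')$ with probability at most $0.55+o(1)$.

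By (B.2), the event
$$\mathcal E=\{j\ge m-d+2,\ \ \|\hat u(A,f')-u^*-v\|\le\varepsilon\sqrt N\}$$
has probability at least $0.3$.

*Step 4: conditioning on the solution.* Put $p=m-1$ and $q=p-d$. Since $\mu$ and $N$ are large, $d\le p/8$. For each cone with $m-d+2\le j\le m$, apply Lemma A.1 to (B.1), with unknowns $u\in T$ and $r\ne0$. The Jacobian determinant is $\kappa^{m-j}\det(A_T^\top A_T)$, where $0^0=1$.

Given $(u;r)$, choose measurably a $q$-dimensional subspace $T_1\subset T$ orthogonal to $u$, $\bar u$ and $g_F$. Let
$$B=\Pi_{r^\perp}A|_{T_1}.$$
This $p\times q$ block does not enter (B.1), the vector $f$, or the condition $-A^\top r\in\partial_F$. Under the conditional Gaussian law in Lemma A.1, it thus has i.i.d. Gaussian entries and is independent of the other coordinates of $(A,e)$. Fix those coordinates, and fix the component of $g$ orthogonal to $T_1$.

Since $T_1\perp g_F$, (B.1) gives $A|_{T_1}=B$. By a Schur complement, $\det(A_T^\top A_T)$ is a fixed multiple of $\det(B^\top\Xi B)$, where $\Xi\succeq0$ is also fixed. After diagonalizing $\Xi$, this has the form in Lemma A.2.

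Let $\xi=\Pi_{T_1}g$. The input $f'$ is a known vector plus $sB\xi$. Each multiplication by $A$ or $A^\top$ requires one multiplication by $B$ or $B^\top$. On $\mathcal E$, the estimate $\hat\xi=\Pi_{T_1}(\hat u-u-ta_F)/s$ satisfies
$$\|\hat\xi-\xi\|\le\eta:=\varepsilon\sqrt N/s=C\varepsilon N^3 .$$
For large $N$ we have $\eta\le\varepsilon^{1/3}$ and $\eta\le CN^{-2}$.

Suppose that
$$k+1\le\min\Big\{\frac p4,\ \frac p{16d}\log\frac1\eta\Big\}. \tag{B.3}$$
Lemma B.1 bounds the Gaussian probability of $\mathcal E$ by $\eta^{d/4}\le\eta^2$. By Lemma A.2, its probability under the determinant weight is at most $m\eta$. Integrating over the fixed variables and summing over the cones gives $\mathbb P(\mathcal E)\le m\eta\le C/N$, which contradicts Step 3.

Hence (B.3) fails. Since $p/d\ge c\min\{\mu,N\}$ and $\log(1/\eta)\ge\frac13\log(1/\varepsilon)$, the theorem follows. ∎
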